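\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corol}{Corollary}

\title{Testing properties of distributions without inverse queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a quantum oracle that turns a seed into a sample from a distribution on $N$ elements. It writes the sample into a blank register, and may act arbitrarily if that register is not blank. Which quantum speedups in distribution testing survive if the oracle cannot be run backwards? We answer this for the three problems of Bravyi, Harrow and Hassidim, allowing controlled queries and taking the worst case over the number of seeds. At constant precision, Uniformity, Orthogonality and Statistical Difference all have query complexity $\Theta(N^{1/2})$. The first two thus lose their entire speedup, while the third keeps the bound known with inverses. We also show that distinguishing any two given distributions $p,q$ takes $\Theta(1/(\|\sqrt p-\sqrt q\|_2^2+\|\sqrt p-\sqrt q\|_\infty))$ queries. Our algorithms rest on an inverse-free procedure that estimates a single amplitude $\sqrt{p_i}$ within $\delta$ using $O(1/\delta)$ queries, for every $N$.
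\end{abstract}

\section{Introduction}
\subsection{Problem statement and main results}

Bravyi, Harrow and Hassidim~\cite{BHH} represent a distribution $p$ on $[N]$ by a function $O:[S]\to[N]$ whose value on a uniformly random seed has law $p$. The quantum oracle is a unitary $\hat O$ on $\CC^S\otimes\CC^{N+1}$ about which one knows only that
\begin{equation}\label{oracle}
\hat O\,|s\ra|0\ra=|s\ra|O(s)\ra\qquad (s\in[S]).
\end{equation}
We call any such unitary a \emph{completion} of $O$. They study three promise problems.

\begin{problem}[\bf Uniformity]
Decide whether $p$ is uniform or has $L_1$-distance at least $\eps$ from uniform.
\end{problem}
\begin{problem}[\bf Orthogonality]
Decide whether $p,q$ have disjoint supports or $\|p-q\|_1\le2-\eps$.
\end{problem}
\begin{problem}[\bf Statistical Difference]
Decide whether $\|p-q\|_1\le a$ or $\|p-q\|_1\ge b$.
\end{problem}

At constant precision their testers use $O(N^{1/3})$, $O(N^{1/3})$ and $O(N^{1/2})$ queries respectively; see also~\cite{CFMW}. Classically the first two problems take $\Theta(N^{1/2})$ samples, and estimating the $L_1$-distance takes $\Theta(N/\log N)$~\cite{VV}.

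All three testers have the same quantum subroutine, which estimates the probability of a set $A\subseteq[N]$. It computes $O(s)$, applies a sign if $O(s)\in A$, and erases $O(s)$ with $\hat O^\dag$. Since Eq.~(\ref{oracle}) says nothing about a non-blank register, access to $\hat O^\dag$ is a separate assumption. We ask what happens without it.

A \emph{forward query} is an application of $\hat O$ or of controlled-$\hat O$. As in~\cite{BHH}, a tester must succeed with probability $2/3$ for every oracle and every completion, and its query bound may not depend on $S$. Each forward query leaves behind an $N$-valued answer entangled with the seed, so one might expect all three speedups to disappear. However, the subroutine survives when $A$ is a single element.

\begin{theorem}\label{thm:one}
For every $i\in[N]$ and $0<\delta\le1$, one can estimate $\sqrt{p_i}$ within $\delta$, with probability at least $0.9$, using $O(1/\delta)$ forward queries.
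\end{theorem}

For telling two distributions apart, this is the only advantage that forward queries have over samples. Write $\sqrt p$ for the vector with entries $\sqrt{p_i}$.

\begin{theorem}\label{thm:pair}
For any two given distributions $p\ne q$ with rational probabilities, deciding which of them an oracle generates takes
\[
\Theta\left(\frac1{\|\sqrt p-\sqrt q\|_2^2+\|\sqrt p-\sqrt q\|_\infty}\right)
\]
forward queries. The implied constants are absolute.
\end{theorem}

The corresponding denominator is $\|\sqrt p-\sqrt q\|_2^2$ for classical samples, and $\|\sqrt p-\sqrt q\|_2$ when inverses are allowed~\cite{Belovs}. Our main result settles the three testing problems.

\begin{theorem}\label{thm:three}
For any fixed $0<\eps<2$ and fixed $0\le a<b\le2$, each of Uniformity, Orthogonality and Statistical Difference has forward query complexity $\Theta(N^{1/2})$.
\end{theorem}

Although Uniformity loses its speedup in $N$, it keeps one in $\eps$.

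\begin{theorem}\label{thm:unif}
For $N\ge2$ and $0<\eps\le1/4$, Uniformity requires $\Omega(N^{1/2}/\eps)$ forward queries and is testable in $O(N^{1/2}\eps^{-1}\log^3(1/\eps))$ forward queries.
\end{theorem}

Here the classical complexity is $\Theta(N^{1/2}/\eps^2)$, while $O(\min\{N^{1/3}/\eps^{4/3},N^{1/2}/\eps\})$ queries suffice with inverses; see~\cite{CKO}.

\subsection{Discussion and open problems}

Tang and Wright~\cite{TW} proved that amplitude estimation for a general state-preparation unitary of large dimension has no speedup without inverses. Related bounds for distinguishing states appear in~\cite{WCC,Goldin}. Eq.~(\ref{oracle}) has more structure, because it holds for every superposition of seeds, and Theorem~\ref{thm:one} shows that this structure matters. Elbassioni, Gajjala and Ray~\cite{EGR} obtain forward-only lower bounds, including for collision finding, from injective oracles whose answers carry random garbage. Our oracles return only the sample, so a superposition of seeds with the same value stays coherent. The adversary bound of Belovs and Yolcu~\cite{BY} is a general framework for oracles without inverses. We know of no earlier evaluation of it for these problems.

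The closest algorithm is that of Holman, Ramachandran and Yirka~\cite{HRY}, who invert a permutation in Grover time with forward in-place queries. The light step in Section~\ref{sec:one} resembles their iteration: it marks one branch and then merges the branches, with a small chance of aborting. They clear the answer register by using the permutation itself. We leave the unwanted answers in place, and arrange that they do not reveal which branch produced them.

Several tools are borrowed. Our stack of discarded answers plays the role of \AA berg's coherence reservoir~\cite{Aberg}. Singlet states serve as catalysts in the qubit inversion protocol of~\cite{YSM}. The lower bounds purify the oracle as in Zhandry's method~\cite{Zhandry}, and treat arbitrary completions with the path-recording oracle of Ma and Huang~\cite{MH}. Their main new ingredient is a dimension-free bound on the second derivatives of the acceptance probability (Lemma~\ref{lem:hess}).

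The lower bounds do not apply to a tester that is promised the XOR completion, which is its own inverse. It would be interesting to know whether they hold when the completion is an unknown classical permutation. We also leave open the logarithms in Theorem~\ref{thm:unif}, the optimal dependence on precision for the other two problems, and whether Corollary~\ref{cor:set} below is tight.

Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:one} proves Theorem~\ref{thm:one}, Section~\ref{sec:test} derives the other upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

A forward query is \emph{clean} if its answer register is $|0\ra$ whenever its control is on. All our algorithms make only clean queries. We represent a switched-off control by an extra seed $\bot$ with $O(\bot)=0$. A clean query is then the isometry
\[
V:|s\ra\mapsto|s\ra|O(s)\ra,\qquad s\in[S]\cup\{\bot\}.
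\]

We write $\Lambda(W)$ for the controlled version of a unitary $W$. We use phase estimation in the following form~\cite{CEMM}. With $O(1/\eta)$ applications of $\Lambda(W)$, it samples an eigenphase of $W$ according to the spectral weights of the input state, and reports that eigenphase within $\eta$ (modulo $2\pi$) with probability at least $0.99$. It does not use $W^\dag$.

\section{Quantum algorithm for estimating one probability}\label{sec:one}

Fix $i\in[N]$. Let $\phi_1$ be the uniform superposition over $O^{-1}(i)$. Decompose the known state
\[
u=\frac1{\sqrt2}\Big(|\bot\ra+S^{-1/2}\sum_{s\in[S]}|s\ra\Big)=\cos\theta\,\phi_0+\sin\theta\,\phi_1,
\]
where $\phi_0$ is a unit vector supported outside $O^{-1}(i)$. Then $\sin^2\theta=p_i/2$ and $0\le\theta\le\pi/4$. (If $p_i=0$, regard $\phi_1$ as a formal vector that never occurs.) Put $v=-\sin\theta\,\phi_0+\cos\theta\,\phi_1$, and let $R$ be the rotation of the plane spanned by $\phi_0,\phi_1$ with
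\[
R\phi_0=u,\qquad R\phi_1=v.
\]
Its eigenphases are $\pm\theta$. Matrices on this plane are written in the basis $\phi_0,\phi_1$.

The answer in $V\phi_1=\phi_1\otimes|i\ra$ is known and can be erased. Copies of the other output, $J=V\phi_0$, will be pushed onto a stack that has a counter and is never read. All copies are identical, so the state of the stack depends only on its height $k$. These states are orthonormal. Identify the $k$-th one with the function $z^k$ on the unit circle, so that a push is multiplication by $z$. By Parseval's identity, every measurement record has the same probability as if a push multiplied the state by
\[
z=e^{\ii\omega},
\]
where $\omega$ is uniformly random, unknown, and \emph{the same throughout the algorithm}. It therefore suffices to prove correctness for each fixed $\omega$. For real $\zeta$ define
\[
W_\zeta=R\,\diag(e^{\ii(\omega-\zeta)},e^{-\ii(\omega-\zeta)}).
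\]

\begin{lemma}\label{lem:steps}
The following operations on a control qubit and a register in the plane can be performed with clean queries.
\begin{enumerate}
\item[(a)] A \emph{light step} uses $O(1)$ queries and may abort. The Kraus operator for not aborting is within $\sin^2\theta$ of $z\Lambda(R)$ in operator norm.
\item[(b)] If $\theta>0$, a \emph{heavy step} applies $\Lambda(W_\zeta)$ exactly, up to a global phase, for any chosen $\zeta$. A sequence of $m$ heavy steps uses $O(m+1/\sin^2\theta)$ queries in expectation.
\end{enumerate}
\end{lemma}

Light steps suffice for small $\theta$. For larger $\theta$ their errors accumulate, so we use heavy steps and calibrate the unknown phase $\omega$.

\begin{center}
\fbox{\parbox{15cm}{{\bf EstAmp}$(p,i,\eta)$

Let $m=O(1/\eta)$ be the cost of phase estimation with precision $\eta$, and set $n=10^6m$.

Query $n$ copies of $u$. Let $h^2$ be the fraction of answers equal to $i$, with $h\ge0$.

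If $h\le20/\sqrt n$, run phase estimation of $R$ on $u$ using light steps. Output the absolute value of the sine of the result.

Otherwise, using heavy steps:

\quad Run phase estimation of $W_0$ on $u$, and call the result $\zeta$.

\quad Estimate the absolute eigenphases $\lambda,\lambda'\in[0,\pi]$ of $W_\zeta$ and $W_{\zeta+h}$.

\quad Solve Eq.~(\ref{heron}) for $\sin^2\theta$, and output the square root of its positive part.
}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We show that {\bf EstAmp} estimates $\sin\theta=\sqrt{p_i/2}$ within $O(\eta)$ for $\eta\le1$. Taking $\eta$ to be a small constant times $\delta$ then proves the theorem.

For $\theta>0$ we have $\EE(h-\sin\theta)^2\le\EE(h^2-\sin^2\theta)^2/\sin^2\theta\le1/n$, and for $\theta=0$ we have $h=0$. So $|h-\sin\theta|\le10/\sqrt n$ with probability at least $0.99$. Assume this holds.

In the first case $\sin^2\theta\le900/n$. After $m$ light steps, the unnormalized state is within $m\sin^2\theta<10^{-3}$ of the ideal one. Phase estimation thus succeeds with probability at least $0.98$.

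In the second case $h=\Theta(\theta)$ and $\sin\theta\ge10/\sqrt n$. In particular $\eta=O(\theta)$, and the $3m$ heavy steps cost $O(m)$ queries in expectation. We stop if they exceed $100$ times this bound. Since $W_0\phi_0=e^{\ii\omega}u$,
\[
\|W_0u-e^{\ii\omega}u\|=\|u-\phi_0\|\le\theta .
\]
Markov's inequality for the spectral weights gives $|\zeta-\omega|=O(\theta)$ modulo $2\pi$, with probability at least $0.98$. Each $W_\zeta$ has determinant one, so taking traces gives
\[
\cos\lambda=\cos\theta\cos(\omega-\zeta),\qquad \cos\lambda'=\cos\theta\cos(\omega-\zeta-h).
\]
Thus $\lambda,\lambda'$ are the spherical distances from the point of latitude $\theta$ and longitude $\omega$ to the equatorial points of longitudes $\zeta$ and $\zeta+h$. Both are $O(\theta)$. Computing the Gram determinant of these three unit vectors in two ways gives the spherical Heron formula
\begin{equation}\label{heron}
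\sin^2\theta\,\sin^2h=4\sin\sigma\,\sin(\sigma-\lambda)\sin(\sigma-\lambda')\sin(\sigma-h),\qquad\sigma=\tfrac12(\lambda+\lambda'+h).
\end{equation}
Each sine on the right is $O(\theta)$ and is known within $O(\eta)$, so the product is known within $O(\theta^3\eta)$. Since $\sin h=\Theta(\theta)$, we obtain $\sin^2\theta$ within $O(\theta\eta)$ and $\sin\theta$ within $O(\eta)$. The failure probabilities add up to less than $0.1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}: the light step}

We use three operations.

{\bf Split} queries a register and sets a flag to $1$ if the answer is $i$. On flag $1$ it erases the answer. On flag $0$ it pushes the seed and the answer onto the stack and prepares $u$ in their place. Thus
\[
\alpha\phi_0+\beta\phi_1\ \mapsto\ z\alpha\,|0\ra u+\beta\,|1\ra\phi_1 .
\]

{\bf Merge} flips the flag on the orthogonal complement of $u$. It needs no query.

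{\bf Pad} applies Split to an ancilla in the state $u$, and aborts if the new flag is $1$. If there is no abort, the ancilla is unchanged, and any branch in which Pad was applied is multiplied by $z\cos\theta$.

The light step applies Pad if the control is $0$. If the control is $1$, it applies Split, then Pad conditioned on flag $1$, then Merge, and it aborts if the flag is still $1$. Because $\phi_1=\sin\theta\,u+\cos\theta\,v$, the surviving vector in this case is $z(\alpha u+\beta\cos^2\theta\,v)$. The Kraus operator is
\[
z\big(\cos\theta\,I\ \oplus\ R\diag(1,\cos^2\theta)\big),
\]
which proves (a).

\subsection{Proof of Lemma~\ref{lem:steps}: the heavy step}

We first construct an exact map {\bf Convert}$:v\mapsto z\phi_1$. Adjoin a register in the state $u$, and swap the two registers controlled on a qubit $|-\ra$. Since $v\perp u$, the qubit can be reset by testing coherently whether the first register is $u$. A singlet is invariant under $R\otimes R$, so the result is
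\[
\frac{v\otimes u-u\otimes v}{\sqrt2}=\frac{\phi_1\otimes\phi_0-\phi_0\otimes\phi_1}{\sqrt2}.
\]
Apply Split to both registers, and swap them if the second flag is $1$. We obtain $z\,\phi_1\otimes u$, with the flags in the known state $(|10\ra-|01\ra)/\sqrt2$. All ancillas can now be restored, so Convert may be applied under a control.

The heavy step uses a spare register in the state $v$. If the control is $0$, Convert the spare. If the control is $1$, do the following.
\begin{enumerate}
\item Split the main register.
\item On flag $0$, Convert the spare and apply the phase $e^{-\ii\zeta}$.
\item On flag $1$, exchange the main register with the spare and apply the phase $e^{\ii\zeta}$.
\item Merge.
\end{enumerate}
Merge now resets the flag exactly, and the main register becomes $z^2e^{-\ii\zeta}\alpha u+e^{\ii\zeta}\beta v$. In every branch the spare ends in $\phi_1$. It is therefore unentangled, and we have applied $z\Lambda(W_\zeta)$.

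To restore the spare, measure whether it is $u$. With probability $\cos^2\theta$ it becomes $v$. Otherwise, and also at the start, make a new spare: Split a copy of $u$, measure the flag, and on outcome $1$ measure whether the register is $u$. An attempt succeeds with probability $\sin^2\theta\cos^2\theta\ge\frac12\sin^2\theta$, and its pushes contribute only a global phase. Over $m$ steps the expected number of attempts is at most $2(1+m\sin^2\theta)/\sin^2\theta$. This proves (b).\qed

\section{Quantum algorithms for the testing problems}\label{sec:test}

\subsection{Distinguishing two distributions}
The likelihood-ratio test uses $O(\|\sqrt p-\sqrt q\|_2^{-2})$ samples. Theorem~\ref{thm:one}, applied to an $i$ maximizing $|\sqrt{p_i}-\sqrt{q_i}|$, uses $O(\|\sqrt p-\sqrt q\|_\infty^{-1})$ queries. The cheaper of the two gives the upper bound in Theorem~\ref{thm:pair}.

\subsection{Statistical Difference and Orthogonality}
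We use the estimator of~\cite{BHH}. If $i$ is drawn from $r=(p+q)/2$, the mean of $|p_i-q_i|/(p_i+q_i)\in[0,1]$ is $\frac12\|p-q\|_1$. This ratio is a Lipschitz function of the direction of $(\sqrt{p_i},\sqrt{q_i})$. Estimating both coordinates within $\delta$ therefore determines it within $O(\delta/\sqrt{r_i})$, where we interpret $0/0$ as $0$. The average error is $O(\delta\sum_i\sqrt{r_i})=O(\delta\sqrt N)$.

Take $\delta$ to be a small multiple of $(b-a)/\sqrt N$. Use medians to reduce each failure probability to a small multiple of $b-a$, and average $O((b-a)^{-2})$ independent estimates. This solves Statistical Difference in $O(N^{1/2})$ forward queries. Orthogonality is the case $b=2$.

\subsection{Uniformity}
Let $g_i=\max\{0,1-\sqrt{Np_i}\}$ and $L=\lceil\log_2(8/\eps)\rceil$. If $p$ is $\eps$-far from uniform, the average of $g_i$ is at least $\eps/4$, because $2g_i\ge1-Np_i$. Also
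\[
g_i\le2^{-L}+\sum_{j=1}^L2^{1-j}\,\mathbf 1[g_i>2^{-j}].
\]
Hence for some $j$, at least a fraction $2^j\eps/(16L)$ of the elements have $g_i>2^{-j}$. We try every $j$, as in Levin's work investment strategy~\cite{Goldreich}.

For each $j\le L$, choose $\lceil48L2^{-j}/\eps\rceil$ uniformly random elements. Estimate each $\sqrt{Np_i}$ within $2^{-j}/3$, and reject if an estimate is below $1-2^{-j}/2$. There are $O(L/\eps)$ estimates, so medians of $O(L)$ runs make all of them accurate with probability $0.99$. Given accurate estimates, the uniform distribution is accepted. A far distribution is rejected unless the chosen elements miss the above fraction, which has probability at most $e^{-3}$. The total cost is $O(L^3N^{1/2}/\eps)$. This completes the upper bounds in Theorems~\ref{thm:three} and~\ref{thm:unif}.

\section{Lower bounds}\label{sec:lower}

\subsection{Reduction to clean queries and independent values}\label{subs:red}

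Throughout this subsection $N$ and $T$ are fixed and $S\to\infty$.

\begin{lemma}\label{lem:clean}
For every algorithm with $T$ forward queries there is an algorithm with $2T$ clean queries such that, for every $O$, its acceptance probability is within $o(1)$ of that of the original algorithm on a suitable random completion of $O$.
\end{lemma}
\begin{proof}
Label the answer register by $\mathbb Z_{N+1}$. Let the completion first apply a Haar-random unitary $W$ to the span of the $|s,k\ra$ with $k\ne0$, which has dimension $d=SN$, and then add $O(s)$ to $k$. Following~\cite{MH}, replace $W$ by the isometry
\[
|x\ra|\ell\ra\mapsto(d-|\ell|)^{-1/2}\sum_{y\text{ unused in }\ell}|y\ra\,|\ell\cup\{(x,y)\}\ra,
\]
where $\ell$ is an initially empty set of pairs with distinct second entries.

We check that this is valid for controlled queries too. The final state is a polynomial of degree at most $T$ in the entries of $W$, with no conjugates. Such polynomials decompose into inequivalent irreducible $U(d)\times U(d)$-modules, indexed by partitions. Compare the squared norm under independent complex Gaussian entries of variance $1/d$ with the squared Haar norm. On each module their ratio is $\prod(1+c/d)=1+o(1)$, where $c$ runs over the contents of the boxes of the partition. So the averaged output operators satisfy $\rho_{\rm Gauss}\preceq(1+o(1))\rho_{\rm Haar}$.

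Let $\psi_\ell$ be the coefficient of $\prod_{(x,y)\in\ell}W_{yx}$ in the final state. Monomials are orthogonal under the Gaussian measure. Hence the output after the replacement is
\[
\rho'=\sum_\ell\frac{\psi_\ell\psi_\ell^\dag}{d(d-1)\cdots(d-|\ell|+1)}\preceq(1+o(1))\rho_{\rm Gauss}.
\]
Both $\rho'$ and $\rho_{\rm Haar}$ have trace one, so their trace distance is $o(1)$.

Storing $O(s)$ in $\ell$ next to each $y=(s,k)$ does not change $\rho'$. With this convention a call can be simulated cleanly. If the answer register is blank, query directly. Otherwise set $x$ aside, prepare the superposition of unused $y=(s,k)$, and obtain $O(s)$ by a clean query. Write $(s,k+O(s))$ into the query register, and insert $(x,y,O(s))$ into the sorted list. In the second case exactly one list entry matches the new content of the query register. In the first case none does, since all entries have $k\ne0$. Both the case and the insertion position can thus be uncomputed without queries.
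\end{proof}

The same proof covers two oracles, using independent completions.

For a clean algorithm, let $F(p,q)$ be its acceptance probability when all values $O_p(s)$ and $O_q(s)$ are drawn independently from $p$ and $q$. We claim that $F$ inherits the guarantee of the tester up to $o(1)$.

Let $S$ run through multiples of $N$. Round $p$ to a distribution $p^{(S)}\to p$ with denominator $S$ and the same support, and take a uniformly random oracle $O_0$ generating $p^{(S)}$. Draw multinomial counts from $p$, and randomly reassign randomly chosen surplus seeds of $O_0$ to match them. The resulting oracle has independent values with law $p$. Given $O_0$, each value is changed with probability $o(1)$. By the hybrid argument~\cite{BBBV}, the acceptance probability changes by $o(1)$. Treat $q$ by the same rule. For large $S$, rounding preserves equality, orthogonality, uniformity and strict inequalities between distances, which are the only promises we use. The claim extends to averages over $(p,q)$ by dominated convergence.

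It remains to prove bounds, independent of $S$, for clean algorithms with $T\ge1$ queries.

\subsection{Two inequalities for clean algorithms}

Let $\Sigma$ be the set of seeds of all the oracles. Suppose the values $O(s)$ are independent, with laws $p^s$. Purify each value by a \emph{cell} $\CC^N$ with basis $e_1,\dots,e_N$ and initial state $u_s=\sqrt{p^s}$. A query at $s$ acts as
\[
V_s=\sum_k(e_ke_k^\dag)_s\otimes|k\ra .
\]
Defer all measurements. Let $\Psi_t$ be the joint state after $t$ queries and the unitary that follows, and let $\Psi_{t,s}$ be its component with seed $s$. Then $\Psi_{t+1}$ equals the orthogonal sum $\sum_{s\in\Sigma\cup\{\bot\}}V_s\Psi_{t,s}$, up to a unitary that does not touch the cells. Here $V_\bot$ just appends $|0\ra$.

Put $P_s=I-u_su_s^\dag$ and $\calN=\sum_sP_s$. A query touches one cell, so all the vectors above lie in the spectral subspace $\calN\le T$.

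Below, an operator means an operator on the cells, or a column of such operators. For a family $A=(A_s)_{s\in\Sigma}$ define
\[
[A]_-^2=\sum_{t<T}\sum_s\|A_s\Psi_{t,s}\|^2,\qquad
[A]_+^2=\sum_{t<T}\sum_s\|A_sV_s\Psi_{t,s}\|^2,\qquad [A]=[A]_-+[A]_+ .
\]
These seminorms measure $A$ at the queried cell, before and after the query. After a clean query that cell is dephased, which makes $[A]_+$ easy to bound. Part (b) below transfers such a bound to $[A]_-$. Informally, whatever a query finds in a cell was left there by earlier queries.

\begin{lemma}\label{lem:book}
\begin{enumerate}
\item[(a)] If $B\Psi_0=0$ and $B-R_s$ commutes with $V_s$ for each $s$, then $\|B\Psi_t\|\le\sqrt T\,[R]$ for all $t\le T$.
\item[(b)] Suppose $A_s\Psi_0=0$ for all $s$, and $A_s-R_{r,s}$ commutes with $V_r$ for all $r\ne s$. Let $R_r$ be the column $(R_{r,s})_{s\ne r}$. Then $[A]_-\le[A]_++\sqrt T\,[R]$.
\end{enumerate}
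\end{lemma}
\begin{proof}
Let $d_t$ be the sum of the square roots of the $t$-th terms of $[R]_-^2$ and $[R]_+^2$. Then $\sum_td_t\le\sqrt T[R]$. In (a), the identity $BV_s=V_sB+R_sV_s-V_sR_s$ gives $\|B\Psi_{t+1}\|\le\|B\Psi_t\|+d_t$.

In (b), let $\alpha_t^2$ and $\beta_t^2$ be the $t$-th terms of $[A]_-^2$ and $[A]_+^2$. Put $y_t^2=\sum_s\|A_s\Psi_t\|^2=\sum_{r,s}\|A_s\Psi_{t,r}\|^2$. Let $z_t^2$ be the part with $r\ne s$, including $r=\bot$. Applying the same identity to that part gives
\[
y_t^2=\alpha_t^2+z_t^2,\qquad y_{t+1}^2\le\beta_t^2+(z_t+d_t)^2 .
\]
Thus $E_t^2=y_t^2+\sum_{\tau<t}\alpha_\tau^2$ satisfies $E_0=0$ and $E_{t+1}^2\le\beta_t^2+(E_t+d_t)^2$. By induction, $E_T\le(\sum_t\beta_t^2)^{1/2}+\sum_td_t$. Finally $[A]_-\le E_T$.
\end{proof}

\subsection{Lower bound for distinguishing two distributions}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pair}]
Put $d=\sqrt q-\sqrt p$, $H=\|d\|_2$ and $\Delta=\|d\|_\infty$. Let $Q$ be the plane rotation taking $\sqrt p$ to $\sqrt q$. With $g=(\sqrt p+\sqrt q)/2$ and $\Pi$ the projector onto that plane,
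\[
Q=I+dg^\dag-gd^\dag-\tfrac12H^2\,\Pi .
\]
Let $\Psi_t,\Psi_t'$ be the purified states for $p,q$, and set $\pi_t=\la\Psi_t'|Q^{\otimes S}|\Psi_t\ra$. Then $\pi_0=1$. Since $Q^{\otimes S}$ commutes with the final measurement, success requires $|\pi_T|\le2\sqrt2/3+o(1)$.

A query at $s$ replaces the $s$-th factor $Q$ by its diagonal. The matrix $dg^\dag-gd^\dag$ has zero diagonal, and $\|g\|_2\le1$. Therefore
\[
|\pi_{t+1}-\pi_t|\le\tfrac12H^2+\Big(\sum_s\|d_s^\dag\Psi_{t,s}\|^2\Big)^{1/2}+\Big(\sum_s\|d_s^\dag\Psi'_{t,s}\|^2\Big)^{1/2},
\]
where $d_s^\dag$ acts on cell $s$. The vector $w=d+\frac12H^2\sqrt p$ is orthogonal to $\sqrt p$. Lemma~\ref{lem:book}(b), with $A_s=u_sw_s^\dag$ and $R=0$, gives
\[
[A]_-\le[A]_+\le\sqrt T\,\|w\|_\infty .
\]
Hence the middle term sums over $t$ to at most $T(\Delta+H^2)$. By symmetry, so does the last term. We conclude that $T(2\Delta+3H^2)=\Omega(1)$.
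\end{proof}

This quantifies how the subroutine of~\cite{BHH} degrades as the set grows.

\begin{corol}\label{cor:set}
For $1\le K\le N/2$ and $0<\delta\le1/12$, estimating the probability of a given $K$-element set within $\delta$ requires $\Omega(\min\{\delta^{-2},\sqrt K/\delta\})$ forward queries.
\end{corol}
\begin{proof}
Let $p$ be uniform on $2K$ elements that include the set. Obtain $q$ by moving a rational mass between $3\delta$ and $4\delta$ evenly into the set. Then $H^2=O(\delta^2)$ and $\Delta=O(\delta/\sqrt K)$.
\end{proof}

\subsection{Lower bounds for Uniformity and Orthogonality}

Any fixed pair of far distributions is easy to distinguish, so we must average over instances. We shall vary the probabilities randomly while keeping their means fixed. The effect is governed by second derivatives, which the following lemma controls. It is proved in Section~\ref{subs:hess}.

\begin{lemma}\label{lem:hess}
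Let $f(O)$ be the acceptance probability of an algorithm with $T$ clean queries, and let the values $O(s)$ be independent with laws $p^s$. Put $c_i=\min_sp^s_i$. For $c_i>0$ put $\xi_{s,i}=\mathbf 1[O(s)=i]/p^s_i-1$. Then, with an absolute constant,
\[
\sum_{i:\,c_i>0}c_i\,\Big|\sum_{r\ne s}\EE\,f\,\xi_{r,i}\xi_{s,i}\Big|=O(T^2).
\]
\end{lemma}

For $x,y\in[0,\infty)^N$ write $|x|=\sum_ix_i$ and define
\[
G(x,y)=|x|\,|y|\;F\big(x/|x|,\,y/|y|\big),
\]
with $G=0$ if $x=0$ or $y=0$. For a function $\varphi$ of two scalars $x,y\ge0$ put
\[
\calD\varphi=x|\varphi_{xx}|+y|\varphi_{yy}|+\min(x,y)|\varphi_{xy}|.
\]
Let $\calD_i$ be this expression in the variables $(x_i,y_i)$.

\begin{prop}\label{prop:G}
If all coordinates are positive, then $\sum_i\calD_iG=O\big((|x|+|y|)T^2\big)$.
\end{prop}
\begin{proof}
Let $p=x/|x|$ and $q=y/|y|$. Denote the derivatives of $F(p+\alpha(e_i-p),\,q+\beta(e_i-q))$ at $\alpha=\beta=0$ by $F_i^\alpha,F_i^{\alpha\beta}$ and so on. This perturbation multiplies the law of $O(s)$ by $1+\alpha\xi_{s,i}$ or $1+\beta\xi_{s,i}$, according to the oracle that $s$ belongs to.

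Apply Lemma~\ref{lem:hess} to the seeds of one oracle, with the other oracle fixed and then averaged. This bounds $\sum_ip_i|F_i^{\alpha\alpha}|$ and $\sum_iq_i|F_i^{\beta\beta}|$ by $O(T^2)$. Applied to all the seeds, the lemma bounds $\sum_i\min(p_i,q_i)|F_i^{\alpha\alpha}+2F_i^{\alpha\beta}+F_i^{\beta\beta}|$. Hence $\sum_i\min(p_i,q_i)|F_i^{\alpha\beta}|=O(T^2)$.

For signs $\sigma_i$, the function $F(p+\tau\sum_i\sigma_ip_i(e_i-p),\,q)$ is a polynomial in $\tau$ of degree at most $2T$~\cite{BBCMW}. It lies in $[0,1]$ for $|\tau|\le1/2$. Bernstein's inequality gives $\sum_ip_i|F_i^\alpha|=O(T)$, and likewise for $q$.

Direct differentiation gives
\[
x_iG_{x_ix_i}=|y|\,p_iF_i^{\alpha\alpha},\qquad y_iG_{y_iy_i}=|x|\,q_iF_i^{\beta\beta},\qquad G_{x_iy_i}=F+F_i^\alpha+F_i^\beta+F_i^{\alpha\beta}.
\]
Since $\min(x_i,y_i)\le(|x|+|y|)\min(p_i,q_i)$, the claim follows.
\end{proof}

Let $\mu_t$ be a path of probability measures on a bounded part of $[0,\infty)^2$. Say that it has \emph{speed} $\kappa$ if, for all smooth $\varphi$,
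\[
\Big|\frac d{dt}\int\varphi\,d\mu_t\Big|\le\kappa\int\calD\varphi\,d\mu_t .
\]
Draw the $N$ pairs $(x_i,y_i)$ independently from $\mu_t$. The product rule and Proposition~\ref{prop:G} give
\begin{equation}\label{interp}
|\EE_{t_1}G-\EE_{t_0}G|=O\big(\kappa\,|t_1-t_0|\,NT^2\big),
\end{equation}
with a constant depending only on the bound on the support. To handle zero coordinates, first add $\eta>0$ to every argument of $G$. The shifted function is smooth and obeys the bound of Proposition~\ref{prop:G} at the shifted point, because the weights in $\calD$ are increasing. Then let $\eta\to0$.

All our speed bounds come from the identity
\begin{equation}\label{parts}
\int_\alpha^\beta(z-\alpha)(\beta-z)\varphi''(z)\,dz=(\beta-\alpha)\big(\varphi(\alpha)+\varphi(\beta)\big)-2\int_\alpha^\beta\varphi .
\end{equation}
In particular, if $Z$ is uniform on $[z_0-t,z_0+t]$, then
\begin{equation}\label{spread}
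\frac d{dt}\EE\varphi(Z)=\EE\left[\frac t2\Big(1-\frac{(Z-z_0)^2}{t^2}\Big)\varphi''(Z)\right].
\end{equation}

\begin{proof}[Proof of the lower bounds for Uniformity]
Here $F$ does not depend on $q$, and we fix $y_i=1$. Let $x_i$ be uniform on $[1-t,1+t]$ for $0\le t\le\tau$, where $\tau=4\eps\le1$. The coefficient in Eq.~(\ref{spread}) is at most $\frac t2x(2-x)\le\tau x$, so the speed is $\tau$.

At $t=0$ the distribution is uniform, and $\EE G\ge(2/3-o(1))N^2$. At $t=\tau$ its distance from uniform is at least $\sum_k|x_{2k-1}-x_{2k}|/|x|$. Divided by $\tau$, this tends to $1/3$ in probability as $N\to\infty$, uniformly in $\tau$. So the distance exceeds $\eps$ with high probability. Since $\EE|x|=N$ and $|x|\le2N$, we get $\EE G\le0.4N^2$ for $N$ above an absolute constant and $S$ large. Eq.~(\ref{interp}) gives $N^2=O(\eps^2NT^2)$. For bounded $N$, the bound $\Omega(1/\eps)$ follows from Theorem~\ref{thm:pair}. This proves Theorem~\ref{thm:unif}.

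For an arbitrary fixed $\eps<2$, take $\tau=1$ and continue with the laws
\[
(1-2/t)\,\delta_0+2t^{-2}\,\mathbf 1_{[0,t]}(x)\,dx,\qquad t\ge2 .
\]
By Eq.~(\ref{parts}), the derivative of $\int\varphi\,d\mu_t$ is $\int(1-x/t)\,x\varphi_{xx}\,d\mu_t$, so the speed is $1$. Stop at a constant $t>4/(2-\eps)$. About $2N/t$ coordinates are then nonzero, so the distance from uniform exceeds $\eps$ with high probability. As before, $T=\Omega(N^{1/2})$.
\end{proof}

\begin{proof}[Proof of the remaining lower bounds in Theorem~\ref{thm:three}]
Any tester for Orthogonality or Statistical Difference distinguishes $p=q$ from disjoint supports. We join these two cases by paths of constant length and speed. Use the coordinates $(x,y)=(r\gamma,r(1-\gamma))$ with $r,\gamma\in[0,1]$. Since $r\gamma(1-\gamma)\le\min(x,y)$,
\begin{equation}\label{polar}
r|\varphi_{rr}|\le2\calD\varphi,\qquad\gamma(1-\gamma)|\varphi_{\gamma\gamma}|\le2r\,\calD\varphi .
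\end{equation}

\emph{First path.} Put mass $1/2$ at the origin. Otherwise take $r$ uniform on $[0,1]$ and, independently, $\gamma$ uniform on $[\frac12-t,\frac12+t]$, for $0\le t\le\frac12$. At $t=0$ we have $x=y$. The coefficient in Eq.~(\ref{spread}) is at most $\gamma(1-\gamma)$, so the speed is $2$.

\emph{Second path.} We now remove the overlap, confining it to smaller and smaller $r$. Let $t$ decrease from $1$ to $0$ in
\[
\mu_t=\frac t2\,\delta_{(0,0)}+\frac12\,\mathbf 1[r\le t]\,dr\,d\gamma+\ln\frac1{\max(r,t)}\,dr\;\frac{\delta_{\gamma=0}+\delta_{\gamma=1}}2 .
\]
The three masses are $t/2$, $t/2$ and $1-t$. The measure $\mu_1$ is the end of the first path, and $\mu_0$ is supported on $xy=0$. Let $U(r)$ be the average of $\varphi$ over $\gamma\in[0,1]$, and let $B(r)$ be its average over $\gamma\in\{0,1\}$. Using Eq.~(\ref{parts}) first in $r$ and then in $\gamma$,
\begin{align*}
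\frac d{dt}\int\varphi\,d\mu_t&=\frac{U(0)+U(t)}2-\frac1t\int_0^tB\,dr\\
&=\frac1{2t}\int_0^tr(t-r)U''\,dr+\frac1t\int_0^t(U-B)\,dr\\
&=\frac12\int_0^t\!\!\int_0^1\Big[\Big(1-\frac rt\Big)r\varphi_{rr}-\frac{\gamma(1-\gamma)}t\varphi_{\gamma\gamma}\Big]d\gamma\,dr .
\end{align*}
Since $r\le t$ in this integral, Eq.~(\ref{polar}) shows that the speed is $4$.

At both ends of the combined path $\EE x_i=\EE y_i=1/8$, so $\EE|x||y|=N^2/64+O(N)$. Whenever $|x||y|>0$, the distributions are equal at the start and have disjoint supports at the end. A correct tester therefore changes $\EE G$ by $\Omega(N^2)$. Eq.~(\ref{interp}) gives $T=\Omega(N^{1/2})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hess}}\label{subs:hess}

All sums over $i$ are restricted to $c_i>0$. Regard $\xi_{s,i}$ as a diagonal operator on cell $s$, and let $\Pi$ be the accepting projector, which acts trivially on the cells. We must show, for all signs $\sigma_i$, that
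\begin{equation}\label{goal}
|\la\Psi_T|\Pi K|\Psi_T\ra|=O(T^2),\qquad K=\sum_i\sigma_ic_i\sum_{r\ne s}\xi_{r,i}\xi_{s,i}.
\end{equation}

On cell $s$ define $\lambda_{s,i}=\sqrt{c_i/p^s_i}\le1$ and
\[
w_{s,i}=\lambda_{s,i}P_se_i=\lambda_{s,i}e_i-\sqrt{c_i}\,u_s,\qquad b_{s,i}=u_sw_{s,i}^\dag,\qquad \nu_{s,i}=w_{s,i}w_{s,i}^\dag,
\]
\[
m_{s,i}=\nu_{s,i}/\sqrt{c_i},\qquad h_{s,i}=m_{s,i}-\sqrt{c_i}\,P_s .
\]
Expanding $\lambda_{s,i}^2e_ie_i^\dag$ gives
\begin{equation}\label{decomp}
\sqrt{c_i}\,\xi_{s,i}=b_{s,i}+b_{s,i}^\dag+h_{s,i}.
\end{equation}
The left side commutes with $V_s$. Write $\equiv_s$ for equality up to an operator that commutes with $V_s$. Then
\begin{equation}\label{mod}
h_{s,i}\equiv_s-b_{s,i}-b_{s,i}^\dag,\qquad m_{s,i}\equiv_s\sqrt{c_i}P_s-b_{s,i}-b_{s,i}^\dag .
\end{equation}
Because $\lambda_{s,i}\le1$, we have $\sum_i\nu_{s,i}\preceq P_s$. Consequently, for vectors $\chi,\chi_i$ and scalars $\gamma_i$,
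\begin{equation}\label{frame}
\sum_i\|b_{s,i}\chi\|^2\le\|P_s\chi\|^2,\qquad
\Big\|\sum_i\gamma_ib_{s,i}\chi\Big\|\le\|\gamma\|_2\|P_s\chi\|,\qquad
\Big\|\sum_ib_{s,i}^\dag\chi_i\Big\|^2\le\sum_i\|\chi_i\|^2 .
\end{equation}
Note also that $\sum_ic_i\le1$. Dropping the cell index means summing over all cells, as in $b_i=\sum_sb_{s,i}$. A superscript $(s)$ means summing over all cells except $s$. Operator bounds are taken on the subspace $\calN\le T$.

\medskip\noindent\emph{Step 1: one cell.}
Apply Lemma~\ref{lem:book}(a) to the column $(b_i)_i$, with the contractions $R_s=(b_{s,i})_i$. For all $t\le T$,
\begin{equation}\label{step1}
\sum_i\|b_i\Psi_t\|^2\le4T^2 .
\end{equation}

\medskip\noindent\emph{Step 2: two cells.}
Let $Y_{r,s}=\sum_i\sigma_ib_{r,i}b_{s,i}$, and let $Y_r$ be the column $(Y_{r,s})_{s\ne r}$. Write $V_r\chi=\sum_ke_k\otimes\chi_k\otimes|k\ra$. Since $\sum_iw_{r,i}(k)^2\le1$, Eq.~(\ref{frame}) gives
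\[
\|Y_rV_r\chi\|^2=\sum_k\sum_{s\ne r}\Big\|\sum_i\sigma_iw_{r,i}(k)\,b_{s,i}\chi_k\Big\|^2\le\sum_k\sum_{s\ne r}\|P_s\chi_k\|^2\le T\|\chi\|^2 .
\]
So $[Y]_+\le T$. The expectation of $\sum_{\{r,s\}}Y_{r,s}^\dag Y_{r,s}$ starts at zero, and a query at $r$ changes only the terms containing $r$. Its final value is therefore $[Y]_+^2-[Y]_-^2$, which must be nonnegative. Hence $[Y]\le2T$.

\medskip\noindent\emph{Step 3: the queried cell against the others.}
Define
\[
A_s=\sum_i\sigma_ib_{s,i}\,m_i^{(s)},\qquad X=\sum_i\sum_{r\ne s}m_{r,i}m_{s,i},\qquad M=\max_{t\le T}\la\Psi_t|X|\Psi_t\ra .
\]
The positive operator $X$ is a weighted count of collisions. We claim that
\begin{equation}\label{step3}
[A]\le2\sqrt{TM}+10\,T^{3/2}.
\end{equation}

For $r\ne s$, Eq.~(\ref{mod}) gives
\[
A_s\equiv_rR_{r,s}:=P_r\sum_i\sigma_i\sqrt{c_i}\,b_{s,i}-Y_{r,s}-\sum_i\sigma_ib_{r,i}^\dag b_{s,i}.
\]
By Eq.~(\ref{frame}), the first and last terms each map $\chi$ to a vector of norm at most $\|P_s\chi\|$. Their columns over $s$ thus have norm at most $\sqrt T$. With Step~2 this gives $[R]\le6T$, and Lemma~\ref{lem:book}(b) yields $[A]_-\le[A]_++6T^{3/2}$.

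To bound $[A]_+$, let $\chi'=V_s\chi=\sum_ke_k\otimes\chi_k\otimes|k\ra$. Then
\[
\|A_s\chi'\|^2=\sum_k\Big\|\sum_i\sigma_iw_{s,i}(k)\,m_i^{(s)}\chi_k\Big\|^2,\qquad w_{s,i}(k)=\lambda_{s,i}\delta_{ik}-\sqrt{c_i}\,u_s(k).
\]
The operator $\sum_i\sigma_i\nu_i^{(s)}$ has norm at most $T$. Using this, and then $\lambda_{s,i}e_i=w_{s,i}+\sqrt{c_i}u_s$,
\begin{align*}
\|A_s\chi'\|&\le T\|\chi\|+\Big(\sum_i\|\lambda_{s,i}(e_i^\dag)_s\,m_i^{(s)}\chi'\|^2\Big)^{1/2}\\
&\le T\|\chi\|+\Big(\sum_i\|\nu_i^{(s)}\chi'\|^2\Big)^{1/2}+\Big(\sum_ic_i^{-1}\la\chi'|\nu_{s,i}(\nu_i^{(s)})^2|\chi'\ra\Big)^{1/2}.
\end{align*}
The middle term is at most $T\|\chi\|$, since $\sum_i(\nu_i^{(s)})^2\preceq T\sum_i\nu_i^{(s)}\preceq T^2$. For fixed $i$ the operators $\nu_{r,i}$ commute and lie between $0$ and $1$. Expanding the square therefore gives
\[
\nu_{s,i}(\nu_i^{(s)})^2\preceq\sum_{r\ne r'}\nu_{r,i}\nu_{r',i}.
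\]
So the last term is at most $\la\chi'|X|\chi'\ra^{1/2}$. Summing over $s$ and $t$ gives $[A]_+\le2T^{3/2}+\sqrt{TM}$, and Eq.~(\ref{step3}) follows.

\medskip\noindent\emph{Step 4: counting collisions.}
The quantity $M$ does not depend on the signs, so in this step take all $\sigma_i=1$. By Eq.~(\ref{mod}),
\[
X\equiv_s2P_s\sum_i\nu_i^{(s)}-2A_s-2A_s^\dag .
\]
The first term lies between $0$ and $2T$. Sum the changes in the expectation of $X$ over the queries, and apply Cauchy--Schwarz and Eq.~(\ref{step3}):
\[
M\le2T^2+4\sqrt T\,[A]\le42T^2+8T\sqrt M .
\]
Thus $\sqrt M\le12T$. Returning to Eq.~(\ref{step3}), we get $[A]\le34T^{3/2}$ for every choice of signs.

\medskip\noindent\emph{Step 5: expanding $K$.}
Eq.~(\ref{decomp}) gives $K=C+C^\dag+K_1+K_2$, where
\[
C=\sum_i\sigma_i\sum_{r\ne s}(b_{r,i}+2h_{r,i})b_{s,i},\qquad K_1=2\sum_i\sigma_i(b_i^\dag b_i-\nu_i),\qquad K_2=\sum_i\sigma_i\sum_{r\ne s}h_{r,i}h_{s,i}.
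\]
All of these commute with $\Pi$. By Eq.~(\ref{step1}), $K_1$ contributes at most $8T^2+2T$ to Eq.~(\ref{goal}). Substituting the definition of $h_{s,i}$ writes $K_2$ as a signed sum of positive operators. It contributes at most $M+3T^2$.

Finally, collect the terms of $C$ that involve cell $s$ and use Eq.~(\ref{mod}). The terms $b_{s,i}b_i^{(s)}$ cancel, leaving
\[
C\equiv_s2A_s-2\Big(\sum_i\sigma_i\sqrt{c_i}\,b_{s,i}\Big)(\calN-P_s)-2\sum_i\sigma_ib_{s,i}^\dag b_i^{(s)} .
\]
Each of the three families on the right has seminorm $[\,\cdot\,]=O(T^{3/2})$. For the first this is Step~4. The second has operator norm $O(T)$. For the third, combine Eqs.~(\ref{frame}) and~(\ref{step1}). Since $C\Psi_0=0$, Lemma~\ref{lem:book}(a) gives $\|C\Psi_T\|=O(T^2)$. This bounds the contributions of $C$ and $C^\dag$, and proves Eq.~(\ref{goal}).\qed

\end{document}
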